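# Testing every relabeling-invariant network model with edge probabilities O(1/n) at the Kesten–Stigum threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests for networks are usually designed for one model at a time and rely on accurate estimates of its node parameters. Such estimates do not exist when degrees are bounded. We show that they are not needed. Let the edges be independent, with a probability matrix $P$ whose entries are $O(1/n)$, and let the null model be any set of such matrices closed under relabeling of the nodes. We give a test whose error probabilities tend to zero when the operator-norm distance from $P$ to the model is at least $\sqrt{\lambda_1(P)}+\varepsilon$. No identifiability, rank or smoothness condition is required. One summary of the graph, computed in polynomial time, gives a confidence set that tests all models simultaneously. The threshold is minimax optimal, including its constant, for block, mixed membership and dot product models of fixed dimension. The results extend to degrees of order $d=n^{o(1)}$ when all matrices lie entrywise within $O(\sqrt d/n)$ of incoherent matrices of bounded rank. Extending the confidence set to $d=n^c$ would determine the exponent of the optimal sphere-packing density. As an application, we estimate the smallest number of communities in a mixed membership model without pure nodes, under the same separation. The results are asymptotic, with no explicit rate.

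**Key words:** Confidence set; Goodness-of-fit; Kesten–Stigum threshold; Non-backtracking walk; Sparse network

## 1 Introduction

An undirected network on $n$ nodes is recorded by a symmetric binary matrix $A$. Most statistical models take its edges to be independent and restrict the form of the probability matrix $P$. Examples are the Erdős–Rényi (E-R) model, the $\beta$-model, the stochastic block model (SBM), the degree-corrected mixed membership (DCMM) model and latent space models. Inference under any of them presupposes that it fits the data.

Tests of fit have mostly been developed model by model. Lei (2016) and Hu et al. (2021) treated the SBM. Jin, Ke and Luo (2021) tested one community against several, and found that $|\lambda_2|/\sqrt{\lambda_1}$ governs the difficulty. Jin et al. (2025) obtained normal limits for cycle counts in four block models. More recently, Wu et al. (2026) tested the number of communities by a spectral method, and Yanchenko et al. (2026) compared models through split likelihood ratios.

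Fu, Hu and Keita (2024) asked for one procedure that covers general network models. They proposed the cubic trace of a residual matrix formed from estimates $\hat p_{ij}$. They examined its power by simulation, and left open the consistency of the resulting estimator of the number of communities, citing non-identifiability. Any such plug-in approach also meets a basic obstacle in sparse networks. With bounded degrees, a positive fraction of the nodes is isolated, so node parameters cannot be estimated consistently.

In that regime, the natural benchmark is the Kesten–Stigum threshold $\sqrt{\lambda_1(P)}$. Eigenvectors above it can be partly recovered in block models (Massoulié, 2014; Bordenave et al., 2018; Dong and McKenzie, 2026) and in low-rank models (Stephan and Massoulié, 2022). The closest work to ours is that of Abbe, Li and Sly (2023). For a fixed bounded graphon with constant expected degree, they estimate the projection on the eigenvalues above the threshold, provided these are simple. This projection does not suffice for optimal testing. Two matrices can share it and still be almost twice the threshold apart (Remark 2).

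Our contribution has three parts.

1. For edge probabilities $O(1/n)$, we show that **every** model closed under relabeling can be tested at operator-norm separation $\sqrt{\lambda_1(P)}+\varepsilon$. The same holds, with $\varepsilon\sqrt d$ in place of $\varepsilon$, for degrees of order $d=n^{o(1)}$ under an approximate low-rank condition (Theorems 1 and 2).
2. The threshold cannot be lowered for the standard low-rank models (Theorem 3). Extending our confidence set to polynomial degrees would settle an open problem on sphere packing (Proposition 1).
3. Under the same conditions and separation, sequential testing recovers the smallest number of communities of a DCMM model, with no identifiability assumption (Corollary 1).

The main new step is a rigidity statement (Lemma 5). Suppose two probability matrices have the same tree statistics, relative to vectors that detect their large eigenvalues. Then they agree after relabeling, up to an error of the size of the threshold. A second ingredient is a repeated halving of a subspace, which finds such vectors without any bound on the spectral radius of the non-backtracking matrix.

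Several tools come from earlier work. Counting stars on held-out edges, with non-backtracking weights at the leaves, is due to Abbe, Li and Sly (2023). Held-out edges are also used by Hopkins and Steurer (2017). The link between tree counts and equitable partitions goes back to Dvořák (2010), and to Grebík and Rocha (2022) for graphons. We use the energy increment argument of Frieze and Kannan (1999) and the second moment method of Mossel et al. (2015).

Section 2 gives the model, the test and its optimality. Section 3 treats model selection, and Section 4 concludes. Proofs are in the Appendix.

## 2 Model and methods

### 2.1 Network models

For $x,y\in\mathbb R^n$ put $\langle x\rangle=n^{-1}\sum_i x_i$, $\langle x,y\rangle=\langle xy\rangle$ and $\|x\|^2=\langle x,x\rangle$. Products of vectors are entrywise, and "unit" and "orthonormal" refer to this inner product. The Euclidean norm is $|x|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For symmetric $M$ let $\xi_i(M)=(n\sum_jM_{ij}^2)^{1/2}$, so that
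$$|(Mx)_i|\le \xi_i(M)\|x\|,\qquad \|M\|_F^2=\langle\xi(M)^2\rangle .$$
For a permutation $\pi$, write $(M_\pi)_{ij}=M_{\pi(i)\pi(j)}$.

We observe independent $A_{ij}\sim\mathrm{Bernoulli}(p_{ij})$ for $i<j$, with $A_{ii}=0$. The diagonal of the symmetric matrix $P=(p_{ij})$ does not affect the law of $A$. Its largest eigenvalue is $\lambda_1(P)=\|P\|$.

**Assumption 1.** *The constants $L\ge1$ and $r\ge0$ are fixed, and $1\le d=n^{o(1)}$. The matrix $P$ belongs to the class $\mathcal P_n=\mathcal P_n(d,L,r)$ defined by:*

*(i) $0\le np_{ij}\le Ld$ for all $i,j$;*

*(ii) there are real $\mu_1,\dots,\mu_r$ and orthonormal $u_1,\dots,u_r$ with $\|u_a\|_\infty\le L$ such that, for all $i,j$,*
$$\Big|np_{ij}-\sum_{a\le r}\mu_au_a(i)u_a(j)\Big|\le L\sqrt d .$$

For $d=1$ and $r=0$, condition (ii) follows from (i). The class then consists of **all** probability matrices with entries at most $L/n$. For growing $d$, there is no condition on the sizes or gaps of the $\mu_a$.

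A *model* is any set $\mathcal M\subset\mathcal P_n$ closed under $P\mapsto P_\pi$. It may depend on $n$. Each model named in the Introduction, intersected with $\mathcal P_n$, is an example, as is any graphon class with any constraint on its latent positions. We test $H_0:P\in\mathcal M$, and measure departures by
$$\operatorname{dist}(P,\mathcal M)=\inf_{Q\in\mathcal M}\|P-Q\| .$$
The operator norm is a natural choice when only one network is observed; see Ghoshdastidar et al. (2020). Throughout, "with high probability" means with probability tending to one uniformly over $P\in\mathcal P_n$.

### 2.2 A tree-based statistic

Fix $\varepsilon>0$ and put $\gamma=\varepsilon/3$. The procedure uses constants $\delta,R,k,m$, which are chosen in this order in the Appendix and depend only on $(L,r,\varepsilon)$. Let
$$\ell=\Big\lceil\sqrt{\log n/\log(d\log n)}\,\Big\rceil,\qquad \kappa=\lceil 2L\sqrt d+1\rceil^r,\qquad \omega=\frac1{m\kappa^{m+1}} .$$
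Thus $\ell\to\infty$ and $(\ell d)^\ell=n^{o(1)}$. Let $n_0$ be the largest power of two not exceeding $n/\ell$, and let $J$ be the last index with $2^{-J}n_0\ge n^{1/3}$. For $0\le j\le J$ put $n_j=2^{-j}n_0$ and $\tau_j=(n_j/n)^{1/10}$. Put $n_{J+1}=k$.

Assign the node pairs independently at random to the following *folds*:

- three folds of probability $\delta$ each;
- folds $F_0,\dots,F_J$ of probabilities $\tau_0,\dots,\tau_J$;
- $m$ folds of probability $1/\ell$ each;
- a main fold with the remaining probability, which is $1-3\delta-o(1)$.

For a fold $F$ of probability $w_F$, let $A^F$ equal $A/w_F$ on the pairs in $F$ and zero elsewhere.

Suppose the nodes are partitioned into *cells*, and $z=(z_1,\dots,z_k)$ are unit vectors. A *marked tree* $T$ is a finite tree in which each vertex $v$ carries a mark $\phi_v$, either a cell indicator or one of the $z_a$. Define
$$t(T;M,z)=\frac1n\sum_{i:V(T)\to[n]}\ \prod_{v}\phi_v(i_v)\prod_{vw\in E(T)}M_{i_vi_w}.\tag{2.1}$$
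After choosing a root, this is the average of $f_{\rm root}$, where $f_v=\phi_v\prod_{w\text{ child of }v}Mf_w$. Below, "leading" eigenvectors are those whose eigenvalues are largest in absolute value.

**Algorithm 1.**

1. *Cells and baseline.* In the first fold, delete all edges at nodes of degree above $3Ld$. Let $v_1,\dots,v_r$ be leading orthonormal eigenvectors of what remains, and put $y_a=v_a1\{|v_a|\le4Lr\}$. With $F$ the second fold, let $\hat X_i$ be the projection of $((A^Fy_a)_i)_{a\le r}$ onto $[-Ld,Ld]^r$. A grid of mesh $\sqrt d$ groups the $\hat X_i$, and hence the nodes, into at most $\kappa$ cells. With $F$ the third fold, average $A^F$ over each pair of cells and round down to $\{0,1/n,\dots,\lfloor Ld\rfloor/n\}$. Call the resulting matrix $P_0$. For each remaining fold, let $Y^F$ be $(A^F-P_0)/\sqrt d$ with its diagonal set to zero.
2. *Walks.* With $Y=Y^F$ for the main fold, let $\Psi_{ij}$ be the sum of $Y_{i_0i_1}\cdots Y_{i_{\ell-1}i_\ell}$ over walks from $i$ to $j$ with $i_{h+1}\ne i_{h-1}$. Let $V_0$ be spanned by $n_0$ leading eigenvectors of $\Psi$.
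3. *Halving.* For $j=0,\dots,J$, let $\Pi_j$ project onto $V_j$. Let $V_{j+1}\subset V_j$ be spanned by $n_{j+1}$ leading eigenvectors of $\Pi_jY^{F_j}\Pi_j$. Let $z_1,\dots,z_k$ be an orthonormal basis of $V_{J+1}$.
4. *Trees.* For each marked tree with at most $m$ edges, evaluate (2.1) with a different one of the last $m$ matrices $Y^F$ on each edge. Truncate to $[-(Ld)^m,(Ld)^m]$ and round to the nearest multiple of $\omega$. Call the result $\hat t(T)$.

The *summary* consists of the cell sizes, the block values of $P_0$ and the numbers $\hat t(T)$. The matrix $\Psi$ is computed by recursion over directed edges, so the algorithm uses polynomially many arithmetic operations and eigendecompositions.

Write $s(Q)=\sqrt{\lambda_1(Q)/d}$. Let $\widehat{\mathcal C}$ be the set of $Q\in\mathcal P_n$ for which some $M=(Q_\pi-P_0)/\sqrt d$ and some unit vectors $z_1,\dots,z_k$ satisfy:

- **(C1)** $\langle\xi(M)^p\rangle\le(Rp)^p$ for $p=1,\dots,m$.
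- **(C2)** $\sum_a\langle z_a,x\rangle^2\ge\|x\|^2/k$ for all $x\in U$, where $U$ is spanned by the eigenvectors of $M$ with $|\lambda|\ge s(Q)+\gamma$.
- **(C3)** $|t(T;M,z)-\hat t(T)|\le\omega$ for all marked trees with at most $m$ edges.

This set depends on the data only through the summary.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$ the constants can be chosen so that:*

*(i) $P\in\widehat{\mathcal C}$ with high probability;*

*(ii) for all large $n$, any two members $Q,Q'$ of $\widehat{\mathcal C}$ satisfy*
$$\min_\pi\|Q-Q'_\pi\|<\sqrt{\lambda_1(Q)}+\varepsilon\sqrt d .$$

The rejection rule is
$$\text{Reject }H_0:P\in\mathcal M\quad\text{if}\quad\widehat{\mathcal C}\cap\mathcal M=\varnothing .\tag{2.2}$$

**Theorem 2.** *Under Assumption 1, the following holds with high probability, simultaneously for all models $\mathcal M\subset\mathcal P_n$. Rule (2.2) accepts if $P\in\mathcal M$, and it rejects if*
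$$\operatorname{dist}(P,\mathcal M)\ge\sqrt{\lambda_1(P)}+\varepsilon\sqrt d .$$

*Proof.* Suppose $P\in\widehat{\mathcal C}$. If $P\in\mathcal M$, the intersection is nonempty. If the intersection contains some $Q$, then $\mathcal M$ contains every $Q_\pi$, and Theorem 1(ii) bounds the distance. ∎

**Remark 1.** Because the guarantee is simultaneous, the model may be chosen after seeing the data. For $d=1$ and $r=0$, the summary takes a bounded number of values. The decision for any model can then be read from a table of bounded size, which depends on $n$ and $\mathcal M$ but not on $A$. We make no claim about the cost of building this table.

**Remark 2.** The spectrum above the threshold is not enough for Theorem 2. Let $u$ take the values $-\sqrt2,0,\sqrt2$ in proportions $1/4,1/2,1/4$, and let $v=u^2-1$. For large $d$, put
$$np^\pm_{ij}=d+\sqrt d\,(\lambda u_iu_j\pm\theta v_iv_j),\qquad 0<\theta<1<\lambda .$$
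The two matrices have the same eigenpairs above $\sqrt{\lambda_1}=\sqrt d$. If $\|P^+-P^-_\pi\|\le2\sqrt d$, then $u\circ\pi=\pm u$, and hence $v\circ\pi=v$, outside a fraction $O(\lambda^{-2})$ of the nodes. The quadratic form at $v$ then gives $\|P^+-P^-_\pi\|\ge(2\theta-O(\lambda^{-2}))\sqrt d$. An optimal test must therefore detect some eigenvalues below the threshold. The deeper trees in Step 4 serve this purpose.

### 2.3 Optimality

**Theorem 3.** *Let $1\le d=n^{o(1)}$, $L\ge2$, and let $K$ be fixed. Suppose the members of $\mathcal M\subset\mathcal P_n$ are uniformly within $o(\sqrt d)$, in operator norm, of matrices of rank at most $K$. Suppose $\mathcal M$ contains some $Q\in\mathcal P_n(d,L/2,r)$ with $\lambda_1(Q)\ge d$ whose $K$th singular value is at least $\sqrt{\lambda_1(Q)}$. Then, for every $\varepsilon>0$ and every test whose size under $Q$ tends to zero, the smallest power over*
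$$\{P\in\mathcal P_n:\operatorname{dist}(P,\mathcal M)\ge\sqrt{\lambda_1(P)}-\varepsilon\sqrt d\}$$
*tends to zero.*

To apply this, let $L\ge4K+2$, with either $r\ge1$ or $d=1$. Take $nq_{ij}=d+2K\sqrt d\,1\{c_i=c_j\}$ for $K$ nearly equal groups. This matrix meets the conditions. It belongs to the $K$-community SBM, to its degree-corrected and mixed membership versions, and to the $K$-dimensional dot product models. For $K=1$ it also belongs to the E-R model and the $\beta$-model, whose members are within $O(d^2/n)$ of rank one. Hence $\sqrt{\lambda_1(P)}$ is the exact minimax threshold for all these models. Theorem 2 shows that no model in $\mathcal P_n$ has a larger one.

The restriction $d=n^{o(1)}$ reflects a real barrier. Let $\Delta_N$ be the largest density of a sphere packing in $\mathbb R^N$. Classically $\Delta_N\ge2^{-N}$, while the upper bound of Kabatiansky and Levenshtein (1978) is about $2^{-0.6N}$. The true exponent is a long-standing open problem.

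**Proposition 1.** *Fix $c\in(0,1)$ and let $d=n^c$. Suppose that for all $L,r,\varepsilon$ some procedure, of any computational cost, gives a set with properties (i) and (ii) of Theorem 1. Then $\Delta_N=2^{-N+o(N)}$.*

## 3 Model selection in degree-corrected mixed membership models

Let $\mathcal M_K$ be the set of matrices $\Theta ZBZ^\top\Theta$ in $\mathcal P_n$. Here $\Theta$ is diagonal and nonnegative, the rows of the $n\times K$ matrix $Z$ are probability vectors, and $B$ is symmetric and nonnegative. We assume neither pure nodes nor invertibility of $B$.

These models are nested, so $K$ itself is not identifiable. Like Cammarata and Ke (2023), we take the smallest compatible value, $K(P)=\min\{K:P\in\mathcal M_K\}$. Define
$$\hat K=\min\{K:\widehat{\mathcal C}\cap\mathcal M_K\ne\varnothing\},\qquad
K_\varepsilon(P)=\min\{K:\operatorname{dist}(P,\mathcal M_K)<\sqrt{\lambda_1(P)}+\varepsilon\sqrt d\}.$$
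Theorem 2 immediately gives the following.

**Corollary 1.** *Under Assumption 1, $K_\varepsilon(P)\le\hat K\le K(P)$ with high probability. In particular, $\hat K$ is consistent whenever $P$ is at distance at least $\sqrt{\lambda_1(P)}+\varepsilon\sqrt d$ from $\mathcal M_{K(P)-1}$.*

No upper bound on $K$ is needed. The same statement holds for any nested family of models, such as latent space models indexed by dimension.

Corollary 1 is not a statement about rank. Take four equal groups and $np_{ij}=bB_{c_ic_j}$, where $b$ is a constant and
$$B=\begin{pmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix}.$$
This classical matrix has rank three and nonnegative rank four (Cohen and Rothblum, 1993). Block averaging maps $\mathcal M_3$ into the closed cone of $4\times4$ matrices of nonnegative rank at most three. Hence $\operatorname{dist}(P,\mathcal M_3)\ge c_0b$ for an absolute constant $c_0>0$, whereas $\lambda_1(P)=b/2$. For large $b$, with $d=1$ and $L\ge b$, the estimator returns the correct value four. A consistent rank estimator returns three.

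## 4 Conclusion

Within $\mathcal P_n$, every model closed under relabeling can be tested at the Kesten–Stigum threshold, and the standard low-rank models can be tested no closer in the minimax sense. The complexity of the null model and the identifiability of its parameters play no role.

The constant $m$ comes from a compactness argument, so we give no finite-sample calibration or numerical study. Both null and alternative must lie in $\mathcal P_n$, which excludes heavy-tailed degrees. Removing these limitations is left open.

## 5 Appendix

### 5.1 Results from random matrix theory

We use four facts. Here $W$ is a symmetric matrix with independent centered entries on and above the diagonal.

**(F1)** (Le, Levina and Vershynin, 2017, Theorem 2.1 and Remark 2.2.) Suppose a graph has independent edges of probability at most $D/n$, with $D\ge1$. Delete all edges at nodes of degree above $3D$. With probability tending to one, the resulting adjacency matrix is within $C\sqrt D$ of the original mean in operator norm.

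**(F2)** (Vershynin, 2018, Corollary 4.4.8.) If $|W_{ij}|\le b$, then $\|W\|\le Cb\sqrt n$ except with probability $4e^{-n}$.

**(F3)** If all variances are at most $v$, then $\mathbb E(x^\top Wy)^2\le2v|x|^2|y|^2$. Hence $\mathbb E\|\Pi W\Pi'\|_F^2\le2v\operatorname{rank}\Pi\operatorname{rank}\Pi'$ for fixed orthogonal projections $\Pi,\Pi'$.

**(F4)** If symmetric $X,X'$ have bounded norms and $\|XX'\|\to0$, then $\|X\pm X'\|\le\max(\|X\|,\|X'\|)+o(1)$. Indeed, $(X\pm X')^{2h}=X^{2h}+X'^{2h}+o(1)$ for each fixed $h$. Take norms and $2h$th roots, and let $h\to\infty$.

### 5.2 Proof of Theorem 1(i)

Choose $\delta\le1/10$ with $\sqrt L\,\{(1-3\delta)^{-1}-1\}\le\gamma/4$. Fix any $m\ge2$. Write $M=(P-P_0)/\sqrt d$ and $s=s(P)\le\sqrt L$. Note that $|M_{ij}|\le L\sqrt d/n$. In Lemmas 1–3, constants $C$ do not depend on $k$ or $m$.

Let $P^F$ be the mean of $A^F$ given the fold assignment. Every fold has $w_F\ge n^{-1/15}$. By (F2), with high probability all folds satisfy
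$$\|P^F-P\|\le n^{-2/5}/2.\tag{5.1}$$
We condition on such an assignment. The folds are then independent. Each later step is analyzed conditionally on the earlier ones. In particular, after Step 1 the matrix $M$ is fixed, and
$$\|\mathbb EY^F-M\|\le n^{-2/5},\qquad \operatorname{Var}Y^F_{ij}\le L/(nw_F^2).\tag{5.2}$$

**Lemma 1.** *There is $R=R(L,r,\delta)$ such that $M$ satisfies (C1) with high probability.*

*Proof.* Let $P_*=n^{-1}\sum_a\mu_au_au_a^\top$. By (F1), (5.1) and Assumption 1, the trimmed and rescaled first fold is within $C_1\sqrt d$ of $P_*$. Its $(r+1)$th singular value is thus at most $C_1\sqrt d$. If $\Pi_v$ projects onto the span of the $v_a$, then $\|(I-\Pi_v)P_*\|\le2C_1\sqrt d$.

Let $U_+$ be spanned by the $u_a$ with $|\mu_a|\ge8C_1\sqrt d$. A unit $x\in U_+$ has $\|\Pi_vx\|\ge3/4$ and $\|x\|_\infty\le L\sqrt r$. The latter bound gives $|\langle x,v_a-y_a\rangle|\le1/(4\sqrt r)$. Hence the vector $(\langle x,y_a\rangle)_a$ has length at least $1/2$.

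Let $\rho_i$ be row $i$ of $nP$, and put $X_i=(\langle\rho_i,y_a\rangle)_a\in[-Ld,Ld]^r$. Each $\rho_i$ is within $C\sqrt d$ of $U_+$, so $\|\rho_i-\rho_j\|\le2|X_i-X_j|+C\sqrt d$. With $e_i=|\hat X_i-X_i|/\sqrt d$, nodes in the same cell therefore satisfy
$$\|\rho_i-\rho_j\|\le C\sqrt d\,(1+e_i+e_j).\tag{5.3}$$

Before projection, coordinate $a$ of $(\hat X_i-X_i)/\sqrt d$ is a sum of three terms. The first is $((P^F-P)y_a)_i/\sqrt d$. As a vector it has norm at most $n^{-2/5}$ and entries $n^{o(1)}$, so all its empirical moments vanish in the limit. The others are the sums of $(A^F-P^F)_{ij}y_a(j)/\sqrt d$ over $j<i$ and over $j>i$. Each has bounded summands and bounded variance, so its $p$th moment is at most $(Cp)^p$ by Bernstein's inequality. Each is also independent across $i$. Chebyshev's inequality gives $\langle e^p\rangle\le(Cp)^p$ for $p\le m$, with high probability.

Let $\Pi_c$ average over cells, and write
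$$P-\Pi_cP\Pi_c=(I-\Pi_c)P+\Pi_cP(I-\Pi_c).$$
By (5.3), the first term has $\xi_i\le C\sqrt d\,(1+e_i+(\Pi_ce)_i)$. Its norm is thus at most $C\sqrt d$, which gives $\|\mu_a(I-\Pi_c)u_a\|\le C\sqrt d$ for each $a$. Assumption 1(ii) then gives $\|(I-\Pi_c)\rho_j\|\le C\sqrt d$ for all $j$. So the second term has $\xi_i\le C\sqrt d$.

Finally, (F3) and (5.1) show that the block averages of the third fold are within $n^{-1/3}$ of $\Pi_cP\Pi_c$ in Frobenius norm, with high probability. After rounding, $\xi_i(P_0-\Pi_cP\Pi_c)\le1+b_i$, where $\|b\|\le n^{-1/3}$ and $\|b\|_\infty\le Ld$. Adding the three bounds and using Jensen's inequality for $\Pi_ce$ proves (C1). ∎

From now on, $\|M\|_F\le2R$.

**Lemma 2.** *There is $C_0=C_0(L,\gamma)$ with the following property. Let $Mu=\lambda u$, with $\|u\|=1$ and $|\lambda|\ge s+\gamma$. With high probability, some $\psi\in V_0$ satisfies $\|\psi\|\le C_0$ and $\|M\psi-\lambda u\|=o(1)$.*

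*Proof.* Let $Y$ be the matrix of the main fold, and put $\bar Y=\mathbb EY$ and $S_{ij}=\mathbb EY_{ij}^2$. Then
$$|Y_{ij}|\le2,\qquad|\bar Y_{ij}|\le C\sqrt d/n,\qquad S_{ij}\le\frac{p_{ij}}{w_F^2d}+\frac{L^2d}{n^2}\le\frac{5L}n .$$
By the choice of $\delta$, $\|S\|\le\bar s^2$, where $\bar s=s+\gamma/2$. The ratio $\bar s/|\lambda|$ is bounded away from one in terms of $L$ and $\gamma$. Also $\|u\|_\infty\le L\sqrt d/\gamma$ and $|\lambda|^{\pm\ell}=n^{o(1)}$. By (5.2),
$$\|\bar Y^ju-\lambda^ju\|\le n^{-2/5+o(1)}\qquad(j\le\ell).\tag{5.4}$$

Consider at most four walks of length $\ell$ whose union has $v$ nodes and $e$ edges. The expected product of $Y$ along them is at most $n^{-e+o(1)}$ in absolute value, because $(Cd)^{4\ell}=n^{o(1)}$. The same bound holds for covariances of such products. There are $n^{o(1)}$ patterns of coincidences among the nodes, and each contributes at most $n^{v-e+o(1)}$. A connected union has $v\le e+1$, with equality only for a tree. A non-backtracking walk in a tree is a path. We apply these observations three times.

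(a) In $\mathbb E\|\Psi\|_F^2$, the two walks have the same endpoints. If their union is a tree, they are the same path. Hence
$$\mathbb E\|\Psi\|_F^2\le n\bar s^{2\ell}+n^{o(1)}.$$
Since $\|(I-\Pi_0)\Psi\|^2\le\|\Psi\|_F^2/n_0$ and $n/n_0\le2\ell$, we get $\|(I-\Pi_0)\Psi\|=o(|\lambda|^\ell)$ with high probability.

(b) In $\mathbb E\|\Psi u\|^2$, the two walks have the same start. If their union is a tree, they share $h$ initial edges and are disjoint afterwards. Dropping the requirement that their nodes be distinct costs $n^{-1+o(1)}$. Thus
$$\mathbb E\|\Psi u\|^2=\sum_{h=0}^\ell\big\langle S^h\mathbf 1,(\bar Y^{\ell-h}u)^2\big\rangle+O(n^{-1+o(1)}).$$
For $h\ge1$ we have $\|S^h\mathbf 1\|_\infty\le5L\bar s^{2h-2}$. By (5.4) and a geometric sum, $\mathbb E\|\Psi u\|^2\le C(L,\gamma)\lambda^{2\ell}$. In the variance of $\|\Psi u\|^2$, only pairs of terms that share an edge contribute. Their union is connected, so the variance is at most $n^{-1+o(1)}$. Hence $\|\Psi u\|\le C_0|\lambda|^\ell$ with high probability.

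(c) Let $\|x\|_\infty=n^{o(1)}$. Separating paths from walks that contain a cycle gives
$$\mathbb E\langle x,\Psi u\rangle=\langle x,\bar Y^\ell u\rangle+O(n^{-1+o(1)}).$$
The variance is again at most $n^{-1+o(1)}$. Taking for $x$ the rows of $nM$ and averaging, we obtain $\mathbb E\|M\Psi u-M\bar Y^\ell u\|^2\le n^{-1+o(1)}$.

By (a)–(c) and (5.4), $\psi=\lambda^{-\ell}\Pi_0\Psi u$ has the required properties. ∎

**Lemma 3.** *For a sufficiently large $k=k(L,R,\gamma)$, the pair $(M,z)$ satisfies (C2) with high probability.*

*Proof.* Put $H_j=\Pi_jM\Pi_j$ and $\hat H_j=\Pi_jY^{F_j}\Pi_j$, and let $W=Y^{F_j}-\mathbb EY^{F_j}$. Since the spaces are nested,
$$\|H_j-H_{j+1}\|\le2\|(\Pi_j-\Pi_{j+1})H_j\|.$$

Let $j<J$. The largest discarded singular value of $\hat H_j$ is
$$\sigma=\|(\Pi_j-\Pi_{j+1})\hat H_j\|\le n^{-2/5}+\sqrt{2/n_j}\,\big(2R+\|\Pi_jW\Pi_j\|_F\big).$$
By (F3) and (5.2), $\mathbb E\sigma\le C(n^{-2/5}+n^{-1/6}+\tau_j^4)\le C\tau_j$.

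Let $\Pi_H$ project onto the eigenvectors of $H_j$ with eigenvalues above $\tau_j$ in absolute value. Its rank is at most $4R^2/\tau_j^2$. Splitting $H_j$ along $\Pi_H$ gives
$$\|(\Pi_j-\Pi_{j+1})H_j\|\le\tau_j+\sigma+n^{-2/5}+\|\Pi_jW\Pi_H\|_F .$$
The last term has mean at most $C\tau_j^3$, by (F3). Therefore $\mathbb E\|H_0-H_J\|\le C\sum_j\tau_j\to0$.

At the last step $n_J<2n^{1/3}$, so (F3) gives $\|\hat H_J-H_J\|=o(1)$ with high probability. The $(k+1)$th singular value of $H_J$ is at most $2R/\sqrt k$. Hence, with high probability,
$$\|H_0-H_{J+1}\|\le4R/\sqrt k+o(1).\tag{5.5}$$

Let $x_1,\dots,x_q$ be an orthonormal eigenbasis of $U$, with eigenvalues $\nu_a$. Here $q\le4R^2/\gamma^2$. Take $\psi_a$ from Lemma 2, so that $\langle x_b,\psi_a\rangle=1\{a=b\}+o(1)$. For a unit vector $x=\sum c_ax_a$, pairing with $\sum c_a\psi_a\in V_0$ shows that
$$\|\Pi_0x\|\ge(C_0\sqrt q)^{-1}-o(1).$$
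Next, $\psi=\sum c_a\psi_a/\nu_a$ has norm at most $C_0\sqrt q/\gamma$ and satisfies $\Pi_0x=H_0\psi+o(1)$. Since $(\Pi_0-\Pi_{J+1})H_{J+1}=0$, inequality (5.5) gives
$$\|(\Pi_0-\Pi_{J+1})x\|\le\frac{4RC_0\sqrt q}{\gamma\sqrt k}+o(1).$$
These bounds are uniform in $x$. For large $k$ they imply $\|\Pi_{J+1}x\|^2\ge1/k$, which is (C2). ∎

**Lemma 4.** *The pair $(M,z)$ satisfies (C3) with high probability.*

*Proof.* Let $X$ be either $M$ or one of the last $m$ matrices $Y^F$, and let $f$ be independent of $X$. Then $\mathbb E(Xf)_i^2\le n^{o(1)}\mathbb E\|f\|^2$ for every $i$. Different branches of a tree use different folds. By induction, a rooted tree evaluated with any mixture of these matrices gives a vector with $\mathbb E\|f\|^2\le n^{o(1)}$.

Now replace the matrices $Y^F$ by $M$, one edge at a time. Each replacement changes the statistic by $\langle f,(Y^F-M)g\rangle$, where $f$ and $g$ are the vectors of the two components left by that edge. The objects $f,g,Y^F$ are independent. By (5.2) and (F3), the change has second moment at most $n^{-4/5+o(1)}$.

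The number of marked trees and $1/\omega$ are both $n^{o(1)}$. So with high probability all errors before rounding are below $\omega/2$. Truncation does not increase them, since $|t(T;M,z)|\le(Ld)^m$. ∎

Lemmas 1, 3 and 4 prove Theorem 1(i).

### 5.3 Proof of Theorem 1(ii)

Apply the next lemma to the relabelings supplied by the definition of $\widehat{\mathcal C}$. It is deterministic, and it fixes the constant $m$.

**Lemma 5.** *Given $L,R,k,\gamma$, there is $m$ such that the following holds for all $n\ge m$ and $d\ge1$. Let $P,P'$ satisfy Assumption 1(i). Let $P_0$ be symmetric and constant on the blocks of a partition into at most $\kappa$ cells. Put $M=(P-P_0)/\sqrt d$ and $M'=(P'-P_0)/\sqrt d$. Suppose $(M,z)$ and $(M',z')$ satisfy (C1) and (C2), and*
$$|t(T;M,z)-t(T;M',z')|\le2/(m\kappa^{m+1})$$
*for all marked trees with at most $m$ edges. Then some cell-preserving permutation $\pi$ satisfies $\|M-M'_\pi\|<s(P)+3\gamma$.*

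*Proof.* Otherwise there is a sequence of counterexamples with $m\to\infty$. We pass to subsequences freely, and primes denote objects built from $(M',z')$. Put $G=P/d$ and $s=s(P)$. We may assume that $s$, $s'$, $\langle\mathbf 1,G^h\mathbf 1\rangle$ and $\langle\mathbf 1,G'^h\mathbf 1\rangle$ converge, for every $h$.

If $\|g\|\le1$, the set $D=\{|g|>t\}$ contains at most $n/t^2$ nodes. By (C1),
$$\|M(g1_D)\|\le\langle\xi(M)^21_D\rangle^{1/2}\le4Rt^{-1/2}.\tag{5.6}$$
The same holds for $M'$.

*Step 1: matching distributions.* A *cell function* is a uniformly bounded sequence of vectors that are constant on cells. An *expression* is built from cell functions and the vectors $Mz_a$ by a fixed finite number of sums, products and multiplications by $M$. Each expression $f$ has a counterpart $f'$, built in the same way with the same cell functions.

By induction, $|f|\le C(1+\xi(M))^C$ entrywise, so all empirical moments of $f$ are bounded. Expanding the cell functions into indicators writes $\langle f\rangle$ as a combination of $O(\kappa^{m+1})$ tree statistics with bounded coefficients. Hence
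$$\langle f\rangle-\langle f'\rangle\to0.\tag{5.7}$$

Consider a finite list $\Phi=(Mg_1,\dots,Mg_b)$, where each $g_j$ is an expression or one of the $z_a$. Then $|\Phi(i)|\le C\xi_i(M)$. Along a subsequence, the empirical laws of $\Phi$ and $\Phi'$ converge, together with their moments. By (C1), the limits have an exponential moment, so they are determined by their moments. By (5.7), they are the same law $\mu$. The exponential moment also makes polynomials dense in $L^2(\mu)$.

A *grid* is such a list together with a finite partition of $\mathbb R^b$ into $\mu$-continuity sets $E$. Its *atoms* are the nonempty intersections of cells with the sets $\{i:\Phi(i)\in E\}$. Let $\Pi$ average over atoms, and define $\Pi'$ from $\Phi'$ in the same way.

A uniformly bounded $g$ in the range of $\Pi$ has the form $\sum_E\phi_E1_E(\Phi)$, with cell functions $\phi_E$. Its *twin* is $g'=\sum_E\phi_E1_E(\Phi')$. Approximate each $1_E$ by a polynomial in $L^2(\mu)$. This gives an expression which, with its counterpart, approximates $g$ and $g'$ to any prescribed accuracy for large $n$. So (5.7) gives, for twins,
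$$\langle g\rangle-\langle g'\rangle\to0,\qquad\langle g,Mh\rangle-\langle g',M'h'\rangle\to0.\tag{5.8}$$

*Step 2: an almost invariant grid.* Fix $0<\eta\le\gamma/(4k)$. We claim that some grid satisfies, for large $n$,
$$\|(I-\Pi)Mz_a\|\le\eta\quad(a\le k),\qquad\|(I-\Pi)M\Pi\|\le\eta,\tag{5.9}$$
together with the primed versions.

Start with the list $(Mz_a)_a$. By the moment bounds, a sufficiently fine partition gives the first inequality on both sides. Refinement preserves it.

Suppose the second inequality fails along a subsequence, say for $M$. Choose a unit $g$ in the range of $\Pi$ with $\|(I-\Pi)Mg\|>\eta$. By (5.6) and Step 1, there is an expression $\tilde g$ with $\|M(g-\tilde g)\|\le\eta/4$. Append $M\tilde g$ to the list. Refine the partition so that the new projection satisfies $\|(I-\Pi^+)M\tilde g\|\le\eta/4$. Then $\|(\Pi^+-\Pi)Mg\|\ge\eta/2$, and so
$$\|\Pi^+M\|_F^2\ge\|\Pi M\|_F^2+\eta^2/4 .$$
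The sum $\|\Pi M\|_F^2+\|\Pi'M'\|_F^2$ is at most $8R^2$, and neither term decreases under refinement. The process therefore stops after finitely many rounds.

*Step 3: the remainder is at most the threshold.* Let $N=(I-\Pi)M(I-\Pi)$. We claim that $\|N\|\le s+2\gamma$.

Suppose $Nx=\nu x$ with $\|x\|=1$ and $|\nu|>s+2\gamma$. Then $\Pi x=0$, and (5.9) gives $\|Mx-\nu x\|\le\eta$. The projection $x_U$ of $x$ onto $U$ thus satisfies $\|x-x_U\|\le\eta/\gamma\le1/(4k)$. Moreover,
$$|\nu\langle z_a,x\rangle|\le|\langle Mz_a,x\rangle|+\eta\le2\eta .$$
Hence $|\langle z_a,x_U\rangle|\le2\eta/\gamma\le1/(2k)$ for each $a$. The sum of their squares is at most $1/(4k)$, while $\|x_U\|^2\ge9/16$. This contradicts (C2). Likewise, $\|(I-\Pi')M'(I-\Pi')\|\le s'+2\gamma$.

*Step 4: alignment.* On each cell, let $\phi_E$ be the sign of the difference between the numbers of nodes with $\Phi\in E$ and with $\Phi'\in E$. The first part of (5.8) shows that these differences total $o(n)$ in absolute value. We may therefore relabel the primed system within cells so that $\Phi(i)$ and $\Phi'(i)$ lie in the same set $E$ for all but $o(n)$ nodes. Twins then satisfy $\|g-g'\|\to0$.

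Let $x$ be uniformly bounded. Then $\Pi x$ is within $o(1)$ of the range of $\Pi'$, and $\Pi'x$ is within $o(1)$ of the range of $\Pi$. So $\langle\Pi x,\Pi'x\rangle$ equals both $\|\Pi x\|^2$ and $\|\Pi'x\|^2$ up to $o(1)$. This gives $\|(\Pi-\Pi')x\|\to0$.

For unit $y$ we have $|M'y|\le\xi(M')$ entrywise, and $\xi(M')$ has a bounded fourth moment. Truncating $M'y$ gives $\|(\Pi-\Pi')M'\|\to0$. We can thus use $\Pi$ for both systems. With $N'=(I-\Pi)M'(I-\Pi)$,
$$\|(I-\Pi)M'\Pi\|\le\eta+o(1),\qquad\|N'\|\le s'+2\gamma+o(1).$$
By (5.8), $\langle g,(M-M')h\rangle\to0$ for uniformly bounded $g,h$ in the range of $\Pi$. By (5.6), this extends to unit vectors, so
$$\|\Pi(M-M')\Pi\|\to0.\tag{5.10}$$

*Step 5: the thresholds agree.* We have $P_0=\Pi P_0\Pi$, $\Pi\mathbf 1=\mathbf 1$ and $\|G\|,\|G'\|\le L$. Hence (5.9) and Step 4 give
$$|\langle\mathbf 1,G^h\mathbf 1\rangle-\langle\mathbf 1,G'^h\mathbf 1\rangle|\le C_h\eta+o(1).$$
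Since $\eta$ can be arbitrarily small, the two limits fixed at the outset are equal.

If $s>0$, a unit Perron vector $v\ge0$ of $G$ has $\|v\|_\infty\le L/s^2$, so $\langle\mathbf 1,v\rangle\ge s^2/L$. For even $h$ this yields
$$s^{2h+4}/L^2\le\langle\mathbf 1,G^h\mathbf 1\rangle\le s^{2h},$$
and the same holds with primes. Letting $h\to\infty$ shows that $s-s'\to0$.

*Step 6: making the remainders orthogonal.* Let $\pi$ permute each atom uniformly at random. It commutes with $\Pi$, and leaves $P_0$ and $\Pi M'\Pi$ unchanged.

Put $\Sigma=N'^2$. By (C1) with $p=4$,
$$\max_i\Sigma_{ii}\le4\max_i\xi_i(M')^2/n=O(n^{-1/2}).$$
Since $\Sigma\Pi=0$, the matrix $\mathbb E\Sigma_\pi$ is block diagonal over atoms. On an atom $a$ with $|a|\ge2$, it equals $\sum_{i\in a}\Sigma_{ii}/(|a|-1)$ times the centering projection. On a singleton it is zero. Therefore
$$\mathbb E\|NN'_\pi\|_F^2=\operatorname{tr}(N^2\,\mathbb E\Sigma_\pi)\le2\|N\|_F^2\max_i\Sigma_{ii}\to0 .$$
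Choose $\pi$ with $\|NN'_\pi\|\to0$. By (F4) and Steps 3–5, $\|N-N'_\pi\|\le s+2\gamma+o(1)$. The off-diagonal parts of $M$ and $M'_\pi$ relative to $\Pi$ each have norm at most $\eta+o(1)$. With (5.10),
$$\|M-M'_\pi\|\le s+2\gamma+2\eta+o(1)<s+3\gamma .$$
This is the required contradiction. ∎

### 5.4 Proof of Theorem 3

Write $\lambda=\lambda_1(Q)$. Choose $\beta\in(0,1)$ with $\beta\sqrt L<\varepsilon$, and put $\theta=(1-\beta)/\sqrt\lambda\le d^{-1/2}$. Let $D$ be diagonal with independent uniform signs, and set
$$P=Q+\theta DQD .$$
The perturbation of $nq_{ij}$ is at most $\min(nq_{ij},L\sqrt d/2)$ in absolute value. Hence $P\in\mathcal P_n$.

We have $\mathbb E\|QDQ\|_F^2\le L^4d^4/n$, so $\|QDQ\|\le n^{-1/3}$ with probability tending to one. On this event, (F4) gives $\lambda_1(P)\le\lambda+o(d)$.

Let $x_1,\dots,x_K$ be leading orthonormal eigenvectors of $Q$, with $Qx_1=\lambda x_1$. Their eigenvalues are at least $\sqrt\lambda\ge1$ in absolute value, so $\|QDx_a\|\le n^{-1/3}$. It follows that $x_1,\dots,x_K,Dx_1$ are asymptotically orthonormal. They are also approximate eigenvectors of $P$, with errors $o(1)$. The last has eigenvalue $\theta\lambda=(1-\beta)\sqrt\lambda$.

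Thus the $(K+1)$th singular value of $P$ is at least $(1-\beta)\sqrt\lambda-o(\sqrt d)$. By Weyl's inequality, $\operatorname{dist}(P,\mathcal M)\ge\sqrt{\lambda_1(P)}-\varepsilon\sqrt d$ for large $n$.

Let $\mathcal L$ be the likelihood ratio of the mixture over $D$ against $Q$. Put $\Gamma_{ij}=\theta^2q_{ij}/(1-q_{ij})$ for $i\ne j$, and $\Gamma_{ii}=0$. With independent uniform signs $\zeta_i$,
$$\mathbb E_Q\mathcal L^2=\mathbb E\prod_{i<j}(1+\Gamma_{ij}\zeta_i\zeta_j)\le\mathbb E\exp(\zeta^\top\Gamma\zeta/2)\le\det(I-\Gamma)^{-1/2}.$$
The last step replaces the signs by standard normal variables. This can only increase each moment, and all coefficients in the expansion are nonnegative.

Now $\|\Gamma\|\le(1-\beta)^2+o(1)$, $\operatorname{tr}\Gamma=0$ and $\|\Gamma\|_F\le L$. So $\mathbb E_Q\mathcal L^2$ is bounded. By the Cauchy–Schwarz inequality, a test with vanishing size under $Q$ has vanishing power against the mixture. Almost all of the mixture lies in the stated alternative. ∎

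### 5.5 Proof of Proposition 1

The idea is to encode a sphere packing in a network whose nodes cannot be relabeled unnoticed, and to compare its size with a channel capacity.

Fix $\eta\in(0,1/2)$, $\Lambda>1$ and an integer $b>2/c$. Put $h=\lceil N^{1/b}\rceil$. The nodes are $I=\{1,\dots,h\}^b$ together with a set $I'$ of size $\lceil\eta N\rceil$, so $n\sim(1+\eta)N$.

For $t\le b$, let $u_t$ be the unit vector that vanishes on $I'$ and is a positive multiple of the centered version of $(1+i_t/h)^2$ on $I$. The vectors $\mathbf 1,u_1,\dots,u_b$ are orthonormal and uniformly bounded. Each $\langle u_t^3\rangle$ has a positive limit. The *addresses* $(u_t(i))_t$ of distinct nodes of $I$ are separated by a constant multiple of $1/h$.

Place $x\in[-\Lambda,\Lambda]^N$ on $N$ fixed nodes of $I$, and define
$$nP^x=d\,\mathbf 1\mathbf 1^\top+\frac d{\log n}\sum_{t\le b}t\,u_tu_t^\top+\sqrt{d/\eta}\,\big(x1_{I'}^\top+1_{I'}x^\top\big).$$
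These matrices lie in $\mathcal P_n(d,L,b+1)$ for a suitable $L$, and $\lambda_1(P^x)\sim d$.

Suppose $\|P^x-P^y_\pi\|\le2\sqrt d$. The Davis–Kahan theorem, applied to the middle term, shows that $u_t\circ\pi$ is within $O(\log n/\sqrt d)=o(1/h)$ of $\pm u_t$. The third moment forces the plus sign. By separation of the addresses, $\pi$ fixes all but $o(n)$ nodes of $I$. It therefore maps all but $o(n)$ nodes of $I'$ into $I'$. Restricting to these rows and columns gives
$$\|P^x-P^y_\pi\|\ge\frac{\sqrt d}{1+\eta}\Big(\frac{|x-y|}{\sqrt N}-o(1)\Big).$$
Let $\mathcal X\subset[-\Lambda,\Lambda]^N$ have minimum distance $(1+\eta)^3\sqrt N$. With $\varepsilon=\eta$, the assumed confidence set contains at most one $P^x$ with $x\in\mathcal X$. So $x$ can be recovered from $A$ with vanishing error probability.

The numbers of edges from the $N$ chosen nodes to $I'$ are sufficient for $x$. Given $x$, they are independent binomial variables with variance $(1+o(1))\varsigma^2$, where $\varsigma^2=\eta d/(1+\eta)\to\infty$. Each has conditional entropy $\frac12\log(2\pi e\varsigma^2)+o(1)$.

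Their means lie in an interval of length $2\Lambda\varsigma$. Compare each marginal law with one that is flat on this interval and has exponential tails of scale $\sqrt\Lambda\,\varsigma$. This bounds each unconditional entropy by $\log(2\Lambda\varsigma)+2\Lambda^{-1/2}+o(1)$. Fano's inequality gives
$$N^{-1}\log|\mathcal X|\le\log\frac{2\Lambda}{\sqrt{2\pi e}}+2\Lambda^{-1/2}+o(1).$$

A ball of radius $(1+\eta)^3\sqrt N/2$ has volume at most $\{\sqrt{2\pi e}\,(1+\eta)^3/2\}^N$. Averaging over translates of a nearly optimal packing, we can choose $\mathcal X$ with at least $\frac12\Delta_N(2\Lambda)^N$ points divided by this volume. Hence
$$\limsup_N N^{-1}\log\Delta_N\le3\log(1+\eta)-\log2+2\Lambda^{-1/2}.$$
Let $\eta\to0$ and $\Lambda\to\infty$, and use $\Delta_N\ge2^{-N}$. ∎
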